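\documentclass{llncs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath}
\usepackage{amssymb}

\title{Equilibria of `min max' Strategies for the Rank-Maximal Matching Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\thispagestyle{empty}

\begin{abstract}
We study the rank-maximal matching problem with several competing manipulators. Each of $n$ applicants has a strict ranking of all $m$ posts, and a central authority returns an arbitrary rank-maximal matching of the submitted lists. A manipulator may submit any list that contains all posts and has no gaps, possibly with ties. Ghosal and Paluch introduced the strategy `min max', by which a lone manipulator makes the worst post he can receive as good as possible. We ask whether all manipulators can play `min max' against each other at the same time, that is, whether there is a pure equilibrium.

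If every applicant is a manipulator, there always is one. It can be found in $O(nm)$ time, and it is strong: no coalition can improve the worst posts of all its members. For $n\le m$ we also determine which matchings occur as the unique rank-maximal matching of an equilibrium of this game. For strong equilibria they are exactly the Pareto optimal matchings. For ordinary equilibria they are described by a simple condition on envy.

If some applicants are truthful, existence fails. We give an instance with two manipulators, four truthful applicants and six posts that has no pure equilibrium, and we prove that deciding existence is NP-complete when the number of manipulators is part of the input.
\end{abstract}

\section{Introduction}\label{introduction}

We study what happens when several applicants manipulate a rank-maximal matching, each for his own benefit. There is a set $A$ of $n$ applicants and a set $P$ of $m$ posts. A {\em full list} assigns a rank to every post so that the ranks used are $1,2,\ldots,r$ for some $r$. Thus it may contain ties, but no gaps. It is {\em strict} if it has no ties. Every applicant submits a full list. A matching of applicants to posts is {\em rank-maximal} if it lexicographically maximizes the numbers of its edges of ranks $1,2,3,\ldots$. The central authority returns such a matching, and the applicants have no control over which one.

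Ghosal and Paluch \cite{GP} considered one manipulator who knows all the other lists and is obliged to submit a full list. Their strategy `min max' is a list for which the worst post he can receive is as good as possible. He puts the desired post first and follows it with posts that the authority would rather give to others. Which posts are suitable depends on the other lists. So if a second applicant reacts with his own `min max' strategy, the list of the first one may stop working. Can the lists be chosen so that each manipulator plays `min max' against all the others? We call such a choice an {\em equilibrium}. It is {\em strong} if no coalition of manipulators can change its lists so that the worst outcome of every member strictly improves. Throughout the paper, true lists are strict and full, and only pure strategies are considered.

\textbf{Our Contribution:} We show that the answer depends on whether any applicants remain truthful.

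In Section \ref{existence} every applicant is a manipulator. We prove that a strong equilibrium exists for all $n$ and $m$, and we construct one with strict lists in $O(nm)$ time. For $n\le m$ the same lists also form a Nash equilibrium in expected utility, provided that the authority draws a rank-maximal matching uniformly at random and the applicants are sufficiently risk averse. Utility $-3^{i}$ for the $i$-th choice is enough.

In Section \ref{outcomes} we assume in addition that $n\le m$, and we characterize the matchings $M$ that are the unique rank-maximal matching of some equilibrium. An applicant {\em envies} a post if he truly prefers it to his post in $M$. For a matching of all applicants, the condition is that no unmatched post is envied, and that either some matched post is envied by nobody or no post is envied twice. This permits very bad matchings. Strong equilibria behave much better: they yield precisely the matchings that are Pareto optimal for the true lists. The equilibria built in this section contain at most one list with a tie.

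In Sections \ref{example} and \ref{hardness} some applicants are truthful. With one manipulator an equilibrium trivially exists. We show that with two it need not, already for $n=m=6$. When the number of manipulators is part of the input, deciding whether an equilibrium exists is NP-complete, even for $m=n+1$.

The main tool is Lemma \ref{blocked} in Section \ref{properties}. For $n\le m$ it shows that a manipulator fails to secure a post only if the list of its holder is of a very special form. That list must begin with the post in question, and an initial segment of it must consist of exactly the posts that are hardest for the manipulator to obtain. Two rivals for one post may require incompatible initial segments. The positive results avoid this conflict by using one applicant who is ready to take over any post that a rival vacates. In the hardness proof, the truthful applicants make it impossible to avoid the conflict in this way.

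{\bf Previous and related work.}
Irving et al.\ \cite{IKMMP} gave a combinatorial algorithm for rank-maximal matchings. The work closest to ours is \cite{GP}, from which we take the model, the worst-case objective and the notion of a feasible post. That paper treats a single manipulator. For popular matchings, Nasre \cite{Nasre} computed optimal strategies of a single manipulator and characterized when the true lists form an equilibrium, under a different notion of improvement. To our knowledge, equilibria of `min max' strategies have not been studied.

A related rule minimizes the average rank. Truthful reporting is an equilibrium of this rule under suitable symmetric beliefs \cite{Featherstone,Nikzad}. Troyan \cite{Troyan} proved that the rule is not obviously manipulable. His worst case ranges over the lists of the other applicants, whereas here these lists are known. Ortega and Klein \cite{OK} simulated simple misreports by many applicants. Tasnim et al.\ \cite{TWGB} derived best responses from the Hungarian algorithm under a simplified cost function.

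Equilibria under complete information are well understood for several mechanisms in which posts have priorities over applicants. The equilibrium outcomes of the Boston mechanism are the stable matchings \cite{ES}, and this extends to a class of mechanisms that maximize the number of first choices \cite{DMS}. Pathak and S\"onmez \cite{PS} analysed the Boston mechanism with a mixture of truthful and strategic students. Equilibria always exist there, in contrast to Section \ref{example}.

We use several known ideas. The prices in Section \ref{properties} come from the assignment game \cite{SS,Demange,Leonard}, and they play the part that critical ranks play in \cite{GP}. Sorting a list by them is analogous to the greedy manipulation of scoring rules in voting \cite{BTT}. Algorithm \ref{alg} starts from a serial dictatorship \cite{AS}.

\section{Background}\label{background}

A {\em profile} is a choice of a full list for every applicant. We identify it with the complete bipartite graph $G$ on $A\cup P$ whose edges carry the submitted ranks. We write $G-a$ and $G-a-p$ for the graphs obtained by deleting vertices. The remaining edges keep their ranks. If $(a,p)$ belongs to a matching $M$, we say that $a$ {\em holds} $p$ and write $p=M(a)$.

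\subsection{Rank-Maximal Matchings}

Give an edge $(a,p)$ of rank $i$ the weight $w(a,p)=w_i$, where $w_i=(n+2)^{m-i}$. Then
\[
w_i>n\,w_{i+1}\qquad\text{and}\qquad w_i-w_{i+1}>w_{i+1}.
\]
By the first inequality, the rank-maximal matchings of a subgraph $H$ of $G$ are its matchings of maximum weight. We denote this weight by $W(H)$. A post is the {\em sole first choice} of $b$ if it is the only post of rank one in the submitted list of $b$.

\begin{lemma}\label{rankone}
Let $p$ be the sole first choice of $b$, and let $H$ be a subgraph of $G$ containing $(b,p)$. Then every rank-maximal matching of $H$ matches $p$ by an edge of rank one.
\end{lemma}

\begin{proof}
Otherwise neither $b$ nor $p$ is matched by an edge of rank one. Replacing their edges by $(b,p)$ increases the number of edges of rank one. \qed
\end{proof}

We need the following theorem of Demange \cite{Demange} and Leonard \cite{Leonard} on the dual of the assignment problem.

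\begin{lemma}\label{DL}
Let $H$ be a bipartite graph on applicants and posts with nonnegative edge weights $w$, and let $\pi(p)=W(H)-W(H-p)$ for each post $p$. There are numbers $y(b)\ge0$, one for each applicant, such that $y(b)+\pi(p)\ge w(b,p)$ on every edge and $\sum_b y(b)+\sum_p\pi(p)=W(H)$.
\end{lemma}

\subsection{Equilibria}

An instance consists of the true lists and a set $K\subseteq A$ of {\em manipulators}. The other applicants are {\em truthful} and always submit their true lists. Everybody considers being unmatched worse than any post.

An {\em outcome} of $a$ in $G$ is what $a$ receives in some rank-maximal matching of $G$, which is a post or nothing. His {\em guarantee} is his worst outcome according to his true list. A nonempty set $C\subseteq K$ {\em can improve} if its members can change their lists to other full lists so that each of them has a strictly better guarantee. Some members may keep their lists.

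\begin{definition}
A profile is an {\em equilibrium} if no single manipulator can improve. It is a {\em strong equilibrium} if no nonempty set of manipulators can improve.
\end{definition}

A matching is {\em Pareto optimal} if, according to the true lists, no other matching is at least as good for everybody and better for somebody. Let $n\le m$. By \cite{ACMM}, a matching is Pareto optimal if and only if it matches every applicant, no unmatched post is envied, and there is no cycle of applicants each of whom envies the post of the next.

\section{Properties of a Blocked Post}\label{properties}

Fix a profile $G$ and an applicant $a$. The following notions depend only on the lists of the other applicants.

\begin{definition}
A post $p$ is {\em feasible} for $a$ if some full list of $a$ makes $p$ his only outcome. Otherwise it is {\em blocked} for $a$. The {\em price} of $p$ for $a$ is
\[
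\pi_a(p)=W(G-a)-W(G-a-p).
\]
\end{definition}

Call $w(a,p)-\pi_a(p)$ the {\em value} of $p$, and give being unmatched the value $0$. The best matching that contains $(a,p)$ has weight $W(G-a)$ plus the value of $p$. Hence {\em the outcomes of $a$ are exactly the options of maximum value}. This gives a test for feasibility.

\begin{lemma}\label{test}
Let $q_2,\ldots,q_m$ be the posts other than $p$, in nonincreasing order of $\pi_a$. Then $p$ is feasible for $a$ if and only if $w_1-\pi_a(p)>0$ and
\[
w_1-\pi_a(p)>w_j-\pi_a(q_j)\qquad\text{for all } 2\le j\le m.
\]
In particular, a post of price $0$ is feasible.
\end{lemma}

\begin{proof}
If the inequalities hold, then the strict list $p,q_2,\ldots,q_m$ makes $p$ the only outcome. Conversely, any full list has at least $j$ posts of rank at most $j$. One of them is among $q_j,\ldots,q_m$ and has value at least $w_j-\pi_a(q_j)$. The value of $p$ is at most $w_1-\pi_a(p)$. So if one of the inequalities fails, $p$ is not the only option of maximum value. \qed
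\end{proof}

The next lemma says that a manipulator may as well aim at one post. A similar fact is part of the analysis of `min max' in \cite{GP}.

\begin{lemma}\label{eq}
A profile is an equilibrium if and only if, for every manipulator $a$, each post that $a$ prefers to his guarantee is blocked for him.
\end{lemma}

\begin{proof}
If such a post is feasible, then $a$ can improve. Conversely, suppose that $a$ improves by submitting a list $L$. All his outcomes under $L$ are posts better than his old guarantee. Let $p$ be one of them with the largest rank in $L$. Move $p$ to the front of $L$ and break all ties. No post other than $p$ gains value. If $p$ had rank greater than one, then its value increases. If $p$ had rank one, then so did all the other outcomes, and their values decrease. In both cases $p$ becomes the only outcome, so it is feasible. \qed
\end{proof}

Apply Lemma \ref{DL} to $G-a$, and denote the resulting numbers by $y_a(b)$ for $b\ne a$. Thus $y_a(b)\ge0$ and $y_a(b)\ge w(b,p)-\pi_a(p)$ for every post $p$. These numbers also certify the rank-maximal matchings of $G$.

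\begin{lemma}\label{slack}
Let $N$ be a rank-maximal matching of $G$ or of $G-a$. Every post $p$ unmatched in $N$ has $\pi_a(p)=0$. If $(b,p)\in N$ and $b\ne a$, then $y_a(b)=w(b,p)-\pi_a(p)$.
\end{lemma}

\begin{proof}
For $G-a$ this is complementary slackness. Let $y_a(a)\ge 0$ be the maximum value of an option of $a$. Then $(y_a,\pi_a)$ is a feasible dual solution for $G$ with total $W(G-a)+y_a(a)=W(G)$. So complementary slackness applies to $G$ too. \qed
\end{proof}

We can now describe the list of an applicant who holds a blocked post.

\begin{lemma}\label{blocked}
Let $n\le m$ and let $p$ be blocked for $a$. There is an index $j$, $2\le j\le m$, such that the set $X=\{q\in P:\pi_a(q)>w_j\}$ has $j-1$ elements and the following properties.
\begin{enumerate}
\item Every rank-maximal matching of $G$ or of $G-a$ matches $p$. If $p$ is held in such a matching by $b\ne a$, then $y_a(b)\le w_j$, and the ranks $1,\ldots,j-1$ of the list of $b$ are occupied by the posts of $X$, one per rank, with $p$ at rank one.
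\item $X$ contains every post that is the sole first choice of an applicant other than $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\pi,y$ for $\pi_a,y_a$, and order the other posts as in Lemma \ref{test}. Since $p$ is blocked, $\pi(p)>0$. By Lemma \ref{slack}, $p$ is matched in all the matchings in question. As $G-a$ has fewer applicants than posts, some post has price $0$. Hence $w_m-\pi(q_m)=w_m>0$. Therefore, whichever inequality of Lemma \ref{test} fails, we can fix $j\ge2$ with $w_j-\pi(q_j)\ge w_1-\pi(p)$.

Let $b\neq a$ hold $p$ in one of the matchings. There is at least one such $b$, because $p$ is matched in $G-a$. One of $q_j,\ldots,q_m$ has rank at most $j$ for $b$, so
\[
y(b)\ \ge\ w_j-\pi(q_j)\ \ge\ w_1-\pi(p)\ \ge\ w(b,p)-\pi(p)\ =\ y(b).
\]
Equality holds throughout. It follows that $y(b)\le w_j$, that $b$ gives $p$ rank one, and that $b$ gives none of $q_j,\ldots,q_m$ a rank smaller than $j$. His list has no gaps, so its first $j-1$ ranks are occupied by the $j-1$ posts $p,q_2,\ldots,q_{j-1}$, one per rank.

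Each of these posts has price at least $w_{j-1}-y(b)\ge w_{j-1}-w_j>w_j$. Every other post has price at most $\pi(q_j)=w_j-y(b)\le w_j$. Thus $X=\{p,q_2,\ldots,q_{j-1}\}$, which proves the first property.

Let $q$ be the sole first choice of $c\ne a$. Moving $c$ to $q$ in any matching of $G-a-q$ gains at least $w_1-w_2$. Hence $\pi(q)\ge w_1-w_2>w_j$, and $q\in X$. \qed
\end{proof}

We call $X$ a {\em barrier} of $p$ for $a$. Note that $X\ne P$.

\section{A Strong Equilibrium When Everybody Manipulates}\label{existence}

In this section $K=A$, and $n$ and $m$ are arbitrary.

\subsection{Algorithm}

If the true first choices are all different, then the true lists give everybody his first choice and there is nothing to do. Otherwise we name the applicants so that $a_1$ and $a_n$ have the same true first choice. We run a serial dictatorship for $\min(n-1,m)$ steps. The applicants who have not been served then compete with $a_1$ for his post. A loser of this competition is ready to take any other chosen post that becomes vacant.

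\begin{algorithm}[h]
\caption{Construction of a strong equilibrium}
\label{alg}
\begin{algorithmic}[1]
\If{the true first choices are pairwise distinct} \Return the true lists
\EndIf
\State name the applicants $a_1,\ldots,a_n$ so that $a_1$ and $a_n$ have the same true first choice
\State $t\gets\min(n-1,m)$
\For{$i=1,\ldots,t$}
  \State $p_i\gets$ the post that $a_i$ likes best in $P\setminus\{p_1,\ldots,p_{i-1}\}$
\EndFor
\State $X\gets\{p_1,\ldots,p_t\}$, \ $S\gets\{a_1,a_{t+1},\ldots,a_n\}$
\State every member of $S$ starts his list with $p_1,p_2,\ldots,p_t$
\State for $2\le i\le t$, $a_i$ starts his list with the same sequence with $p_1$ and $p_i$ interchanged
\State every applicant appends the posts of $P\setminus X$ in his true order
\State \Return these lists
\end{algorithmic}
\end{algorithm}

\subsection{Correctness}

The following exchange argument will be used here and in Section \ref{outcomes}.

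\begin{lemma}\label{replace}
Let $X\subseteq P$ with $|X|=\min(n-1,m)$, and let $C\subseteq A$. Consider a profile in which every applicant outside $C$ ranks all of $X$ ahead of the other posts, and in which every rank-maximal matching matches $C$ into $X$. Let $N$ be a rank-maximal matching. Then:
\begin{enumerate}
\item Some applicant holds no post of $X$, and all posts of $X$ are matched.
\item Let $b$ have a strict list and hold no post of $X$. It is impossible to reassign the posts of $X$, without lowering the total weight of the edges at $X$, so that $b$ replaces a member of $C$ in the set of their holders.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|X|<n$, some applicant holds no post of $X$. He is not in $C$, so moving him to an unmatched post of $X$ would increase the weight. This proves the first part.

Suppose that $b$ replaces $c\in C$ as described. If $X=P$, then $b$ was unmatched, and we obtain a rank-maximal matching in which $c$ is unmatched. If $X\ne P$, then $|X|=n-1$ and $b$ was the only applicant without a post in $X$. He contributed at most $w_n$ to the weight of $N$. After the reassignment all posts outside $X$ are free, and one of them has rank at most $n$ for $c$. Giving it to $c$ yields a rank-maximal matching. In both cases $c$ is not matched into $X$, a contradiction. \qed
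\end{proof}

\begin{theorem}\label{main}
If every applicant is a manipulator, then Algorithm \ref{alg} computes, in $O(nm)$ time, a strong equilibrium in which all lists are strict.
\end{theorem}

\begin{proof}
The running time and the case of distinct first choices are clear. In the remaining case we first find the guarantees. By Lemma \ref{rankone}, every rank-maximal matching gives $p_i$ to $a_i$ for $2\le i\le t$, and gives $p_1$ to a member of $S$. Note that $|S|\ge2$. If $n>m$, then the other members of $S$ are unmatched. If $n\le m$, then $S=\{a_1,a_n\}$ and the other member gets his favourite post outside $X$, which has rank $n$. In either case the weight does not depend on who gets $p_1$.

So the guarantee of $a_i$ is $p_i$ for $2\le i\le t$, and the posts he prefers to it are among $p_1,\ldots,p_{i-1}$. The guarantee of a member of $S$ is nothing if $n>m$, and his favourite post outside $X$ if $n\le m$. For every applicant, anything better than his guarantee lies in $X$.

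Suppose that a set $C$ improves. Lemma \ref{replace} applies to the new profile. Let $N$ be one of its rank-maximal matchings and let $b$ be any applicant who holds no post of $X$. Then $b\notin C$. The sole first choice of $b$ is not held by a member of $C$, because $b$ could replace that member without loss. By Lemma \ref{rankone}, it is held by another applicant outside $C$ who ranks it first. Hence $b\in S$, and $p_1$ is held by a member of $S\setminus C$. Since $b$ was arbitrary, every applicant outside $S$ holds a post of $X$.

We claim that every $a_i\notin C$ with $2\le i\le t$ holds $p_i$. Otherwise, by Lemma \ref{rankone}, $p_i$ is held by some $c\in C$, and $a_i$ holds a post $q\in X\setminus\{p_1,p_i\}$. The post $q$ has the same rank for $a_i$ and for $b$. Giving $p_i$ to $a_i$ and $q$ to $b$ replaces $c$ by $b$ without loss, contrary to Lemma \ref{replace}.

It follows that $N$ matches $C$ into $\{p_i: a_i\in C,\ 2\le i\le t\}$. By counting, $C\cap S=\emptyset$. The member $a_i$ of $C$ with the smallest index then holds some $p_l$ with $l\ge i$. He does not prefer it to $p_i$, a contradiction. \qed
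\end{proof}

\subsection{A Randomizing Authority}

The equilibrium does not require the applicants to care only about the worst case. Let each applicant have a utility function $U$ on the posts that is consistent with his true list, and let $p^*$ be his true first choice. We call him {\em cautious} if
\[
U(p)-U(q)\ \ge\ 2\,\bigl(U(p^*)-U(p)\bigr)\qquad\text{whenever he prefers $p$ to $q$.}
\]
This holds, for example, if his $i$-th choice has utility $-3^i$.

\begin{theorem}\label{lottery}
Let $n\le m$, let all applicants be cautious, and let the authority draw a rank-maximal matching uniformly at random. In the profile computed by Algorithm \ref{alg}, no applicant can increase his expected utility by changing his list.
\end{theorem}

\begin{proof}
We may assume that the true first choices are not all distinct. Here $|X|=n-1$. Fix an applicant $a$, and let $\nu(p)$ be the number of rank-maximal matchings of $G-a-p$. Whatever list $a$ submits, the probabilities of his outcomes $p$ are proportional to $\nu(p)$. We compute prices and counts using Lemma \ref{rankone}.

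Let $a\in\{a_1,a_n\}$, and put $B=X$. The graph $G-a$ has one rank-maximal matching, and it covers exactly $X$. If a post of $X$ is deleted, its holder moves to his post of rank $n$. So $\pi_a(p)=w_1-w_n$ and $\nu(p)=1$ for $p\in B$, while $\pi_a(z)=0$ and $\nu(z)=1$ for $z\notin X$.

Let $a=a_l$ with $2\le l\le n-1$, and put $B=\{p_1,\ldots,p_{l-1}\}$. In $G-a$ the applicants $a_1$ and $a_n$ share $p_1$ and $p_l$ in either order. So $\pi_a(z)=0$ and $\nu(z)=2$ for $z\notin X$. If $p_i\in B$ is deleted, exactly two applicants miss their first choice, and there are at most two possibilities for this pair. Both give $p_l$ rank $l$. Either of them takes $p_l$, and the other takes his post of rank $n$. So $\pi_a(p_i)=w_1-w_n$ and $\nu(p_i)\le4$.

Suppose that a new list of $a$ has an outcome $p\in B$. Then the maximum value is at most $w_n$, so no post outside $X$ has rank smaller than $n$. Thus the first $n-1$ ranks contain the posts of $X$, one each, and some $z\notin X$ has rank $n$ and value $w_n$. It follows that $z$ is an outcome, that $p$ has rank one, and that $p$ is the only outcome in $B$.

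Hence $a\in\{a_1,a_n\}$ is matched outside $X$ with probability at least $1/2$ under any list. At present he gets his true first choice and his favourite post outside $X$ with probability $1/2$ each, so he cannot gain.

The applicant $a_l$ at present gets $p_l$ with certainty. He can gain only with an outcome $p\in B$. Then no other outcome is better than $p_l$, the outcome $z$ is worse than $p_l$, and $\Pr[p]\le2\Pr[z]$. His expected gain is at most
\[
\Pr[z]\,\Bigl(2\bigl(U(p^*)-U(p_l)\bigr)-\bigl(U(p_l)-U(z)\bigr)\Bigr),
\]
which is not positive because he is cautious. \qed
\end{proof}

\section{Matchings Obtained in Equilibrium}\label{outcomes}

In this section $K=A$ and $n\le m$. Algorithm \ref{alg} may leave the posts of two applicants undecided. We now consider equilibria that leave the authority no choice. We say that a profile {\em enforces} $M$ if $M$ is its only rank-maximal matching. Below, $M$ is a matching of all applicants, and envy refers to $M$ and the true lists.

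We give two ways to enforce a matching. In the first, each applicant defends his post against a single rival.

\begin{lemma}\label{single}
If no unmatched post is envied and no post is envied by two applicants, then some equilibrium enforces $M$.
\end{lemma}

\begin{proof}
Each applicant $b$ submits a strict list that starts with $M(b)$, continues with the other posts of $M(A)$ and ends with the unmatched posts. If some $a$ envies $M(b)$, then $b$ puts $M(a)$ at rank $n$. This profile clearly enforces $M$.

Let $a$ envy $M(b)$. By Lemma \ref{slack}, only the $n-1$ posts of $M(A\setminus\{a\})$ can have a positive price for $a$. In $G-a-M(b)$ everybody except $b$ keeps his post, by Lemma \ref{rankone}, and $b$ takes $M(a)$. So $\pi_a(M(b))=w_1-w_n$, and the inequality of Lemma \ref{test} fails for $j=n$. By Lemma \ref{eq}, the profile is an equilibrium. \qed
\end{proof}

In the second, an applicant whom nobody envies defends all the other posts at once.

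\begin{lemma}\label{spare}
Let $n\ge3$. Suppose that no unmatched post is envied and that some matched post $z=M(s)$ is not envied. Then some equilibrium enforces $M$. If $M$ is Pareto optimal, then some strong equilibrium enforces $M$.
\end{lemma}

\begin{proof}
Let $X=M(A)\setminus\{z\}$. All envied posts lie in $X$. The applicant $s$ ties all posts of $X$ at rank one, puts $z$ alone at rank two, and then lists the remaining posts. Every $b\ne s$ submits a strict list that starts with $M(b)$ and continues with the rest of $X$.

All edges of rank one end in $X$, and $M$ has $n-1$ of them. So a rank-maximal matching matches all of $X$ by edges of rank one and matches one applicant outside $X$. That applicant gets rank two if he is $s$, and rank at least $n\ge3$ otherwise. Hence the profile enforces $M$.

Suppose that a set $C$ improves, and let $N$ be a rank-maximal matching of the new profile. By Lemma \ref{replace}, exactly one applicant $b$ holds no post of $X$, and $b\notin C$.

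Assume that $b\ne s$. By Lemma \ref{replace}, $M(b)$ is not held by a member of $C$. By Lemma \ref{rankone}, it is then held by $s$, and $s\notin C$. Giving $M(b)$ to $b$ and $z$ to $s$ increases the weight by at least $w_2-w_n>0$, a contradiction. Hence $b=s$.

Next, suppose that some $d\notin C\cup\{s\}$ holds a post $q\ne M(d)$. Then $q\in X$, and $(d,q)$ has rank greater than one. Give $q$ to $s$ and $M(d)$ to $d$, leaving the former holder of $M(d)$ unmatched. This adds two edges of rank one and removes at most one, again a contradiction.

Thus the applicants outside $C\cup\{s\}$ keep their posts, and the members of $C$ merely permute the posts of $M(C)$. As each of them is better off, they contain a cycle of envy. This is impossible if $|C|=1$, and it is impossible for every $C$ if $M$ is Pareto optimal. \qed
\end{proof}

These two constructions account for all matchings enforced by equilibria.

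\begin{theorem}\label{characterization}
Let $n\le m$, let every applicant be a manipulator, and let $M$ be a matching of all applicants.
\begin{enumerate}
\item $M$ is the unique rank-maximal matching of some equilibrium if and only if no unmatched post is envied and at least one of the following holds:
\begin{enumerate}
\item some matched post is envied by nobody;
\item no post is envied by two applicants.
\end{enumerate}
\item $M$ is the unique rank-maximal matching of some strong equilibrium if and only if $M$ is Pareto optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with the first statement. If $n\le2$ and no unmatched post is envied, then (b) holds automatically. So sufficiency follows from Lemmas \ref{single} and \ref{spare}.

Conversely, let an equilibrium enforce $M$. A post envied by $a$ is blocked for $a$ by Lemma \ref{eq}, and hence is matched by Lemma \ref{blocked}. Suppose that (a) fails. By Lemma \ref{blocked}, $M(b)$ is then the sole first choice of $b$ for every applicant $b$.

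Let $a$ envy $M(b)$, and let $X$ be a barrier of $M(b)$ for $a$. By the second property of a barrier, $X\supseteq M(A\setminus\{a\})$. The restriction of $M$ to $G-a$ has only edges of rank one and matches all applicants of $G-a$, so it is rank-maximal. Thus all other posts have price $0$ for $a$, and $X=M(A\setminus\{a\})$. Therefore $M(a)$ is the one post of $M(A)$ missing from the first $n-1$ ranks of the list of $b$. This determines $a$, so (b) holds.

For the second statement, let $M$ be Pareto optimal. There is no cycle of envy, so some matched post is not envied. For $n\ge3$ we apply Lemma \ref{spare}. For $n\le2$ the equilibrium of Lemma \ref{single} is strong, because the set of all applicants cannot improve on a Pareto optimal matching.

Conversely, let a strong equilibrium enforce $M$. By the first statement, no unmatched post is envied. If there were a cycle of envy, each of its members could submit the list now submitted by the next one. The new profile differs from the old one only in the names of the applicants. Its unique rank-maximal matching gives each member of the cycle the post of the next one, so the cycle can improve. Hence there is no such cycle, and $M$ is Pareto optimal. \qed
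\end{proof}

The two parts of the theorem can be far apart.

\begin{corollary}
For every $n=m\ge3$ there is an instance with $K=A$ in which the true lists give everybody his first choice, but some equilibrium enforces a matching that gives $n-1$ applicants their second worst post.
\end{corollary}

\begin{proof}
Let $a_n$ rank $p_n$ first. For $i<n$, let the list of $a_i$ end with $p_i,p_n$ and start with the successor of $p_i$ in the cyclic order $p_1,\ldots,p_{n-1}$. The first choices are distinct. In the matching $M(a_i)=p_i$ nobody envies $p_n$, so Theorem \ref{characterization} applies. \qed
\end{proof}

\section{Example of Two Manipulators Without an Equilibrium}\label{example}

The previous constructions prescribe the lists of all applicants. We now show that existence can fail if some lists are fixed. In Figure \ref{fig}, the applicants $h_1,\ldots,h_4$ are truthful, and $a$ and $b$ are manipulators.

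\begin{figure}[!ht]
\[
\begin{array}{l@{\qquad}c@{\ \ }c@{\ \ }c@{\ \ }c@{\ \ }c@{\ \ }c}
h_1 & p_1 & q & p_2 & p_3 & z & r\\
h_2 & p_2 & p_1 & q & p_3 & z & r\\
h_3 & p_3 & p_1 & p_2 & q & z & r\\
h_4 & z & r & q & p_1 & p_2 & p_3
\end{array}
\hspace{2cm}
\begin{array}{l@{\qquad}c@{\ \ }c@{\ \ }c@{\ \ }c@{\ \ }c@{\ \ }c}
a & p_3 & p_1 & r & p_2 & z & q\\
b & p_2 & z & p_1 & p_3 & q & r
\end{array}
\]
\caption{True lists of an instance with no equilibrium. The truthful applicants are on the left and the manipulators on the right.}
\label{fig}
\end{figure}

Informally, a manipulator can secure $p_i$ only if $h_i$ can move to $q$, and $q$ goes to the displaced applicant with the smallest index. If $a$ takes $p_3$, then $b$ takes $p_2$ and endangers him. So $a$ retreats to $p_1$, which endangers $b$. Then $b$ retreats to $z$, and $a$ can take $p_3$ again. The proof has to exclude all other lists too, including those with ties.

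\begin{theorem}\label{two}
The instance of Figure \ref{fig} has no equilibrium.
\end{theorem}

\begin{proof}
Consider any profile $G$ and a manipulator $c$. By Lemma \ref{rankone}, the posts $p_1,p_2,p_3,z$ are matched by edges of rank one in every rank-maximal matching of $G$ or $G-c$. Every barrier for $c$ contains these four posts. No proper initial segment of the list of $h_4$ contains them all. So by Lemma \ref{blocked}, $h_4$ never holds a post blocked for $c$ in such a matching.

\begin{claim}
Suppose that $h_i$, $i\le3$, holds a post blocked for $c$ in a rank-maximal matching of $G$ or $G-c$. Then $\pi_c(q)\ge w_{i+1}-w_6$, $\pi_c(r)=0$ and $y_c(h_4)\ge w_2$. Moreover, every rank-maximal matching of $G-c$ matches exactly the posts other than $r$, and gives $z$ to $h_4$.
\end{claim}

Indeed, $z$ has rank five for $h_i$, so the barrier is $P\setminus\{r\}$ and $y_c(h_i)\le w_6$. As $q$ has rank $i+1$ for $h_i$, we get the bound on $\pi_c(q)$. The five posts of the barrier have positive prices, so they are held by the five applicants of $G-c$. Hence $r$ is unmatched, $\pi_c(r)=0$ and $y_c(h_4)\ge w(h_4,r)=w_2$. By Lemma \ref{slack}, $h_4$ holds a post of rank at most two, which must be $z$. This proves the claim.

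Now assume that $G$ is an equilibrium.

{\em Step 1: every outcome of $b$ is $p_2$ or $z$.} Otherwise both posts are blocked for $b$. In a rank-maximal matching of $G-b$, the post $z$ is then not held by $h_4$, so it is held by $a$. Thus $h_2$ holds $p_2$. By the claim $h_4$ holds $z$, a contradiction.

{\em Step 2: every outcome of $a$ is $p_3$ or $p_1$.} Otherwise $p_1$ is blocked for $a$. Let $N$ be a rank-maximal matching of $G-a$. By Lemma \ref{blocked}, $p_1$ is the sole first choice of its holder in $N$. By Step 1, $b$ gives rank one to $p_2$ or $z$, so this holder is $h_1$. By the claim, $q$ is matched in $N$ and $\pi_a(q)\ge w_2-w_6>w_3$. Its holder gives it rank at most two, so he is $b$. Also $\pi_a(r)=0$, so $r$ is feasible for $a$, and the guarantee of $a$ must be $r$. Since $r$ is an outcome of price $0$, we have $W(G)=W(G-a)+w(a,r)$. Thus $N\cup\{(a,r)\}$ is rank-maximal in $G$. It gives $q$ to $b$, contrary to Step 1.

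{\em Step 3: the only outcome of $b$ is $z$.} Suppose that a rank-maximal matching gives $p_2$ to $b$. By Step 2, two of $h_1,h_2,h_3$ lose their first choices to manipulators, and these two hold $q$ and $r$. Let the one who holds $r$ exchange posts with the manipulator who holds his first choice. The weight does not decrease, because $r$ has rank at most six for everybody. So $r$ is an outcome of a manipulator, contrary to Steps 1 and 2.

{\em Step 4: the only outcome of $a$ is $p_1$.} Let $M$ be any rank-maximal matching of $G$, and let $M(a)=p_i$, where $i\in\{1,3\}$. Then $h_2$ holds $p_2$, while $h_i$ and $h_4$ share $q$ and $r$. By their lists, $h_i$ holds $q$ and $h_4$ holds $r$. By Step 3, $p_2$ is blocked for $b$. The claim gives $\pi_b(q)\ge w_3-w_6>w_4=w(h_3,q)$. By Lemma \ref{slack}, $h_3$ does not hold $q$, so $i=1$.

{\em Step 5.} By Step 4, $p_3$ is blocked for $a$, and $h_3$ holds it in $M$. Let $N$ be a rank-maximal matching of $G-a$. By the claim, $\pi_a(q)>0$, the post $r$ is unmatched in $N$, and $h_4$ holds $z$ in $N$. Since $b$ gives $z$ rank one,
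\[
y_a(b)\ \ge\ w_1-\pi_a(z)\ =\ y_a(h_4)\ \ge\ w_2.
\]
If $b$ held some $p_i$ in $N$, then $h_i$ would hold $q$, and we would have
\[
w_2\ >\ w(h_i,q)-\pi_a(q)\ =\ y_a(h_i)\ \ge\ w_1-\pi_a(p_i)\ \ge\ y_a(b)\ \ge\ w_2.
\]
So $b$ holds $q$ in $N$, and $w(b,q)=y_a(b)+\pi_a(q)>w_2$. Thus $b$ gives $q$ rank one. Now modify $M$ by giving $q$ to $b$, $z$ to $h_4$ and $r$ to $h_1$. The number of edges of rank one increases, a contradiction. \qed
\end{proof}

Forbidding ties does not restore existence, since the proof of Lemma \ref{eq} shows that a manipulator who can improve can do so with a strict list.

\section{Deciding Whether an Equilibrium Exists}\label{hardness}

We first build instances in which the existence of an equilibrium is equivalent to a condition on envy. Then we show that this condition is hard to decide.

\subsection{Construction}

Let $K$ be a set of $k\ge3$ manipulators and $Q$ a set of $k$ posts. Each manipulator has a strict ranking of $Q$, and all these rankings end with the same post $z$.

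\begin{definition}
A bijection $\mu:K\to Q$ is {\em sparse} if every post is envied by at most one manipulator other than the holder of $z$.
\end{definition}

We extend these data to an instance $I$. Add a post $p'$ for each $p\in Q$, and one more post $f$. Let $Q'=\{p':p\in Q\}$. For each $p\in Q$ add a truthful applicant $h_p$. His strict full list starts with $p,p',f$ and ends with a post of $Q$, and is otherwise arbitrary. The true list of a manipulator is his ranking of $Q$, followed by the new posts in any order. Thus $n=2k$ and $m=2k+1$.

\subsection{Correctness}

Every post $p\in Q$ is the sole first choice of $h_p$. By Lemma \ref{rankone}, all rank-maximal matchings considered below match the undeleted posts of $Q$ by edges of rank one.

For a bijection $\mu:K\to Q$, let $M^\mu$ be the matching that extends $\mu$ by the edges $(h_p,p')$. For $a\in K$, let $M^\mu_a$ be obtained from $M^\mu$ by deleting $a$ and moving $h_{\mu(a)}$ to $\mu(a)$. Suppose that, in a profile $G$, all edges of $\mu$ have rank one and all edges of rank one end in $Q$. Then $M^\mu$ and $M^\mu_a$ have $k$ edges of rank one, and they match all the remaining applicants by edges of rank two. So they are rank-maximal in $G$ and $G-a$, respectively. In this situation
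\begin{equation}\label{base}
W(G-a)=kw_1+(k-1)w_2\qquad\text{and}\qquad\pi_a(\mu(a)')=\pi_a(f)=0.
\end{equation}

\begin{lemma}\label{necessary}
If $I$ has an equilibrium, then there is a sparse bijection.
\end{lemma}

\begin{proof}
Let $G$ be an equilibrium and let $a\in K$. Every barrier for $a$ contains $Q$, so it is not an initial segment of the list of a truthful applicant. In a rank-maximal matching of $G-a$, some post of $Q$ is held by a truthful applicant, as there are only $k-1$ manipulators. By Lemma \ref{blocked}, this post is feasible for $a$. Hence all outcomes of all manipulators lie in $Q$.

Fix a rank-maximal matching of $G$. It restricts to a bijection $\mu:K\to Q$ whose edges have rank one. The best posts of the truthful applicants outside $Q$ are distinct, so the matching is $M^\mu$. No manipulator $a$ gives rank one to a post $q\notin Q$, since otherwise giving $q$ to $a$ and $\mu(a)$ to $h_{\mu(a)}$ would increase the number of edges of rank one. Thus (\ref{base}) holds for all $a\in K$. Let $s$ be the holder of $z$.

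Let $b\in K\setminus\{s\}$. Then $s$ envies $\mu(b)$, so this post is blocked for $s$. By Lemma \ref{blocked}, $\mu(b)$ is the sole first choice of $b$. Also $y_s(b)\le w_4$, because a barrier has at least $k\ge3$ elements. From $\pi_s(f)=0$ we get $y_s(h_p)\ge w_3$, and so $\pi_s(p')\le w_2-w_3$ for all $p\in Q$ by Lemma \ref{slack}. Therefore every $q\notin Q$ satisfies
\[
w(b,q)\ \le\ y_s(b)+\pi_s(q)\ \le\ w_4+w_2-w_3\ <\ w_2.
\]
That is, $b$ gives rank at least three to all posts outside $Q$.

Now let $a\in K\setminus\{b\}$, and consider a rank-maximal matching of $G-a-\mu(b)'$. It has exactly $k$ edges of rank one. One of $b$ and $h_{\mu(b)}$ does not hold $\mu(b)$. He holds no post of $Q$, and so contributes at most $w_3$. Hence the weight is at most $kw_1+(k-2)w_2+w_3$, and (\ref{base}) gives
\begin{equation}\label{high}
\pi_a(\mu(b)')\ \ge\ w_2-w_3\ >\ w_3\qquad\text{for all } a\in K \text{ and } b\in K\setminus\{a,s\}.
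\end{equation}

Suppose that a post $p$ is envied by two manipulators $a$ and $c$, both different from $s$. It is blocked for both. Let $X_a$ and $X_c$ be barriers of $p$ for $a$ and for $c$. Their indices $j$ are at least four. By (\ref{base}) and (\ref{high}), $X_a$ contains $\mu(c)'$ but not $\mu(a)'$, while $X_c$ contains $\mu(a)'$ but not $\mu(c)'$. However, both sets are initial segments of the list of the holder of $p$, so one contains the other. This contradiction shows that $\mu$ is sparse. \qed
\end{proof}

For the converse, each post has to be defended against the holder of $z$ and at most one other rival. We choose the lists so that the two barriers are nested.

\begin{lemma}\label{sufficient}
If there is a sparse bijection, then $I$ has an equilibrium.
\end{lemma}

\begin{proof}
Let $\mu$ be sparse and let $\mu(s)=z$. The manipulator $s$ puts $z$ alone at rank one, ties the posts of $Q'\setminus\{z'\}$ at rank two, and then lists the remaining posts. Every other manipulator $b$ submits a strict list of the form
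\[
\mu(b),\qquad Q\setminus\{\mu(b)\},\qquad Q'\setminus\{z'\},\qquad z',\qquad f.
\]
If some $a\ne s$ envies $\mu(b)$, then $b$ puts $\mu(a)'$ last within $Q'\setminus\{z'\}$. There is at most one such $a$.

All edges of rank one end in $Q$, so $M^\mu$ is rank-maximal and (\ref{base}) holds. In any rank-maximal matching, everybody therefore has an edge of rank at most two. The post of rank two of a manipulator $b\ne s$ lies in $Q$, so $b$ holds $\mu(b)$. Then $h_{\mu(b)}$ holds $\mu(b)'$, and $s$ must hold $z$. So the guarantee of each manipulator $a$ is $\mu(a)$.

By Lemma \ref{eq}, it remains to show that a post $p=\mu(b)$ envied by $a$ is blocked for $a$. Nobody envies $z$, so $b\ne s$. Let $Z=\{\mu(a)',z',f\}$, which has two elements if $a=s$ and three otherwise. Put $j=m-|Z|+1$. The posts of $Z$ occupy the ranks $j,\ldots,m$ in the list of $b$.

All posts of $Z$ have price $0$ for $a$. By (\ref{base}), we only need to check $z'$ when $a\ne s$. In $M^\mu_a$, move $s$ to $\mu(a)'$ and $h_z$ to $z$. This preserves the weight and leaves $z'$ unmatched, so $\pi_a(z')=0$.

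Let $N$ be a rank-maximal matching of $G-a-p$. It has exactly $k-1$ edges of rank one. The applicant $b$ holds no post of $Q$, so he has no edge of rank at most two. If the same is true of another applicant, then $N$ has at most $k-2$ edges of rank two, and its weight is less than $(k-1)(w_1+w_2)$. Otherwise every manipulator $c\notin\{a,b,s\}$ holds $\mu(c)$, the corresponding $h_{\mu(c)}$ holds $\mu(c)'$, and $h_p$ holds $p'$. Only posts of $Z$ then remain for $b$. In both cases
\[
W(G-a-p)\ \le\ (k-1)(w_1+w_2)+w_j.
\]
By (\ref{base}), $\pi_a(p)\ge w_1-w_j$. At least $m-j+1$ other posts have price $0$, so the inequality of Lemma \ref{test} fails for this $j$. Thus $p$ is blocked for $a$. \qed
\end{proof}

\begin{theorem}\label{npc}
Given strict full true lists and a set of manipulators, it is NP-complete to decide whether an equilibrium exists. This holds even if $m=n+1$ and exactly half of the applicants are manipulators.
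\end{theorem}

\begin{proof}
The weights have polynomially many bits, so prices can be computed in polynomial time by a maximum weight matching algorithm. By Lemmas \ref{test} and \ref{eq}, we can check in polynomial time whether a profile is an equilibrium. So the problem is in NP.

By Lemmas \ref{necessary} and \ref{sufficient}, it suffices to reduce 3-SAT to the existence of a sparse bijection. Take a formula with three literals in each clause. We create the following manipulators and posts, showing only the beginning of each ranking.
\begin{itemize}
\item There are three posts $g,g^*,z$, and three {\em guards} whose rankings begin with $g,g^*$.
\item For each clause $\gamma$ and each $i\in\{1,2,3\}$ there is a post $o_{\gamma,i}$, which represents the occurrence of the $i$-th literal of $\gamma$. There is also its {\em owner}, whose ranking begins with $o_{\gamma,i},g$.
\item For each variable $x$ there are two posts $d_x,t_x$ and two manipulators $a_x,a_{\neg x}$. For $\ell\in\{x,\neg x\}$, the ranking of $a_\ell$ begins with $d_x$, then the posts of all occurrences of $\ell$, and then $t_x,g$.
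\item For each clause $\gamma$ there are three posts $d_\gamma,e_\gamma,t_\gamma$ and three manipulators, whose rankings begin as follows:
\begin{align*}
c_{\gamma,1}&:\quad d_\gamma,\ o_{\gamma,1},\ t_\gamma,\ g,\\
c_{\gamma,2}&:\quad d_\gamma,\ e_\gamma,\ o_{\gamma,2},\ t_\gamma,\ g,\\
c_{\gamma,3}&:\quad e_\gamma,\ o_{\gamma,3},\ t_\gamma,\ g.
\end{align*}
\end{itemize}
The numbers of manipulators and posts are equal. Complete all rankings arbitrarily, with $z$ last.

Suppose that the formula has a satisfying assignment. Give $g,g^*,z$ to the guards and each $o_{\gamma,i}$ to its owner. For each variable $x$, give $d_x$ to the manipulator of the true literal and $t_x$ to the other one. In each clause $\gamma$ choose a true literal, say the $i$-th. According as $i=1$, $2$ or $3$, give $(c_{\gamma,1},c_{\gamma,2},c_{\gamma,3})$ the posts
\[
(t_\gamma,d_\gamma,e_\gamma),\qquad(d_\gamma,t_\gamma,e_\gamma)\qquad\text{or}\qquad(d_\gamma,e_\gamma,t_\gamma).
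\]
Disregard the guard who holds $z$. Each of the posts $g,d_x,d_\gamma,e_\gamma$ is then envied at most once. An occurrence of a false literal $\ell$ is envied only by $a_\ell$. A chosen occurrence $o_{\gamma,i}$ of a true literal is envied only by $c_{\gamma,i}$. No other post is envied, so the bijection is sparse.

Conversely, let $\mu$ be sparse. Every guard holds or envies $g$. So one guard holds $g$, one holds $z$, and the third envies $g$. Consequently no manipulator other than a guard holds or envies $g$, and each of them holds a post that precedes $g$ in his ranking. The owners hold their own posts. Hence $a_x$ and $a_{\neg x}$ share $d_x$ and $t_x$, and the three manipulators of $\gamma$ share $d_\gamma,e_\gamma,t_\gamma$.

Declare a literal $\ell$ of $x$ true if $a_\ell$ holds $d_x$. Consider a clause $\gamma$, let $c_{\gamma,i}$ be the holder of $t_\gamma$, and let $\ell$ be the $i$-th literal of $\gamma$. Since $c_{\gamma,i}$ envies $o_{\gamma,i}$, the manipulator $a_\ell$ does not envy it. So $a_\ell$ holds his first choice, and $\ell$ is true. Thus every clause is satisfied. \qed
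\end{proof}

\begin{thebibliography}{99}

\bibitem{AS}
Abdulkadiro\u{g}lu, A., S\"onmez, T.: Random serial dictatorship and the core from random endowments in house allocation problems. Econometrica 66(3), 689--701 (1998)

\bibitem{ACMM}
Abraham, D.J., Cechl\'arov\'a, K., Manlove, D.F., Mehlhorn, K.: Pareto optimality in house allocation problems. In: ISAAC 2004. LNCS, vol. 3341, pp. 3--15. Springer (2004)

\bibitem{BTT}
Bartholdi, J.J., Tovey, C.A., Trick, M.A.: The computational difficulty of manipulating an election. Social Choice and Welfare 6(3), 227--241 (1989)

\bibitem{Demange}
Demange, G.: Strategyproofness in the assignment market game. Working paper, Laboratoire d'\'Econom\'etrie de l'\'Ecole Polytechnique, Paris (1982)

\bibitem{DMS}
Dur, U., Mennle, T., Seuken, S.: First-choice maximal and first-choice stable school choice mechanisms. In: ACM Conference on Economics and Computation (2018)

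\bibitem{ES}
Ergin, H., S\"onmez, T.: Games of school choice under the Boston mechanism. Journal of Public Economics 90, 215--237 (2006)

\bibitem{Featherstone}
Featherstone, C.R.: Rank efficiency: Investigating a widespread ordinal welfare criterion. Working paper (2020)

\bibitem{GP}
Ghosal, P., Paluch, K.: Manipulation strategies for the rank-maximal matching problem. arXiv:1710.11462 (2017)

\bibitem{IKMMP}
Irving, R.W., Kavitha, T., Mehlhorn, K., Michail, D., Paluch, K.: Rank-maximal matchings. ACM Transactions on Algorithms 2(4), 602--610 (2006)

\bibitem{Leonard}
Leonard, H.B.: Elicitation of honest preferences for the assignment of individuals to positions. Journal of Political Economy 91(3), 461--479 (1983)

\bibitem{Nasre}
Nasre, M.: Popular matchings: structure and cheating strategies. In: STACS 2013. arXiv:1301.0902

\bibitem{Nikzad}
Nikzad, A.: Rank-optimal assignments in uniform markets. Theoretical Economics 17, 25--55 (2022)

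\bibitem{OK}
Ortega, J., Klein, T.: The cost of strategy-proofness in school choice. Games and Economic Behavior 141, 515--528 (2023)

\bibitem{PS}
Pathak, P.A., S\"onmez, T.: Leveling the playing field: Sincere and sophisticated players in the Boston mechanism. American Economic Review 98(4), 1636--1652 (2008)

\bibitem{SS}
Shapley, L.S., Shubik, M.: The assignment game I: The core. International Journal of Game Theory 1, 111--130 (1971)

\bibitem{TWGB}
Tasnim, M., Weesie, Y., Ghebreab, S., Baak, M.: Strategic manipulation of preferences in the rank minimization mechanism. Autonomous Agents and Multi-Agent Systems 38(2), article 44 (2024)

\bibitem{Troyan}
Troyan, P.: Non-obvious manipulability of the rank-minimizing mechanism. arXiv:2206.11359 (2022)

\end{thebibliography}

\end{document}
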